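# Reasoning about Disjunctive Narratives: An Exact Argumentation-Theoretic Characterisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Vo and Foo (2005) relate Q-plausibility, an argumentation semantics for the frame and the qualification problems, to a class of canonical minimal models. They leave disjunctive action occurrences as an open problem. We observe that their correspondence can fail even without disjunction, when the initial state is incompletely known. We extend their minimisation policy conservatively to arbitrary ground propositional domain descriptions, finite or countably infinite. For each description we construct an enlarged assumption-based framework whose Q-plausible sets are in bijection with the canonical models. For finite descriptions, credulous reasoning is $\Sigma^p_5$-complete. Q-plausibility makes three successive selections, and this number is optimal: for one infinite description, two Borel selection steps cannot capture the canonical models in any countable framework.

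## 1. Motivation and Introduction

An agent who reasons about a changing world rarely knows exactly what has been done in it. She may know that one of two actions took place without knowing which, and she may learn about the initial state only through later observations. She must still assume that fluents persist (the *frame problem*) and that actions succeed (the *qualification problem*).

Vo and Foo (2005) make both kinds of assumption explicit within the assumption-based argumentation of Bondarenko, Dung, Kowalski, and Toni (1997). Their main result, Theorem 6, is the equation

$$CPMQM(D)=\bigcup_{\Delta\in Plaus^Q(D)}Mod^Q_\Delta(D).\tag{$*$}$$

The left side consists of the canonical prioritised minimal models of a domain description $D$. The right side consists of the models built from its Q-plausible sets of assumptions. Their Theorem 3 is the analogue without qualifications. We begin with two obstacles to using $(*)$ as a general correctness theorem.

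### 1.1 The Problem of Incomplete States

A model treats a rule as an implication, whereas an argument can apply the rule only after deriving its premises. The two readings diverge when a premise is undecided.

**Example 1** Take the Yale Shooting rules (5)–(10) of Vo and Foo,[^1] with the theory
$$\Gamma=\{[0]alive,\ [0,1]shoot,\ [1]loaded\}.$$
The frame rules run forwards only, so $[0]loaded$ is not derivable and the rule for shooting is never applied. The entire assumption base is therefore conflict-free, and it is the only plausible set.

No model satisfies this set. In such a model, $[1]loaded$ and the persistence of $\neg loaded$ would force $[0]loaded$, and the shot would then falsify the persistence of $alive$ at time 0.

There is, however, a canonical model: the gun is always loaded, the victim is dead from time 1, and just one frame assumption fails. Thus their Theorem 3 fails as stated. Adding a qualification assumption to each action rule refutes $(*)$ by the same argument. □

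[^1]: Vo and Foo require rule sets to be "well-defined" (their Definition 4.1). Read literally, this excludes their own rules (5)–(10), since (6) and (8) have instances with jointly consistent premises and contradictory conclusions. The condition does not involve $\Gamma$, so Example 1 applies under every reading that admits their running example. We do not impose it.

### 1.2 The Problem of Disjunctive Narratives

The second obstacle is one that Vo and Foo identify in their Section 7 as a major limitation.

**Example 2** Suppose that shooting with a loaded gun and stabbing both normally kill, each under its own qualification assumption. Let
$$\Gamma=\{[0]alive,\ [0]loaded,\ [0,1]shoot\vee[0,1]stab\}.$$
Their coherent models contain only those basic action occurrences that $\Gamma$ entails. Neither occurrence is entailed here, so there is no coherent model. □

Three lines of work are close to ours.

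1. Kakas, Miller, and Toni (1999) translate the action language $\mathcal E$ into argumentation. Hadjisoteriou and Kakas (2016) add arguments for backward persistence and for persistence from observations, which address reasoning of the kind needed in Example 1. Kakas, Michael, and Miller (2011) treat qualifications and ramifications in Modular-$\mathcal E$. These languages state occurrences one at a time, and their semantics differ from the policy in $(*)$.

2. Wakaki (2024) and Heyninck and Arieli (2025) represent disjunctive logic programs in assumption-based argumentation. Wakaki also covers prioritised circumscription. Propositional reasoning with answer sets or prioritised circumscription lies at the second level of the polynomial hierarchy. We shall see that the policy in $(*)$ lies higher.

3. Cadoli, Eiter, and Gottlob (2005) show that inference from circumscription nested to depth $k$ is $\Pi^p_{k+1}$-complete. Our complexity analysis uses their principle that each nested minimisation can supply a quantifier.

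To our knowledge, neither a correct general form of $(*)$ nor an extension of it to disjunctive narratives has been given.

### 1.3 Towards a Solution

On the side of models, we require the occurrences to form a *minimal* narrative of $\Gamma$. This agrees with Vo and Foo's requirement whenever theirs can be met. On the side of arguments, we add hypotheses about fluents and about the non-occurrence of actions. For ground, countable descriptions we obtain the following results.

1. The Q-plausible sets of an enlarged framework correspond one-to-one to the canonical models (Theorems 1 and 2). Observations, conditions and effects may be arbitrary propositional combinations of fluents and occurrences. Theorem 2 uses Vo and Foo's definition of Q-plausibility unchanged.

2. Under finiteness conditions that allow an infinite time line, a canonical model exists whenever a coherent model does (Theorem 3).

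3. For finite descriptions, credulous reasoning is $\Sigma^p_5$-complete. Disjunctive narratives and qualifications each account for one level (Theorem 4).

4. For infinite descriptions, two Borel selection steps do not suffice (Theorem 5). Moreover, unless $\Sigma^p_2=\Pi^p_2$, no polynomial-time change to the theory and rules alone repairs Vo and Foo's Theorem 3 (Theorem 6).

Section 2 recalls the argumentation semantics, and Section 3 defines descriptions and their models. Section 4 constructs the framework. Section 5 gives the correspondence and Section 6 the lower bounds. Section 7 concludes. Lemmas are proved where they are stated, and theorems in Appendix A.

## 2. Argumentation with Leniently Rejected Assumptions

A *framework* consists of a theory, a set of inference rules and a non-empty set of *assumptions*, all over a countable propositional language. Each rule has finitely many premises. Two disjoint sets of assumptions are designated as *frame* and *qualification* assumptions, and there may be others. We write $\Delta_{FA}$ and $\Delta_{AQ}$ for the two designated parts of an assumption set $\Delta$.

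Let $Th(\Delta)$ be the least set that contains the theory and $\Delta$ and is closed under the rules and under classical consequence $Cn$. We say that

- $\Delta$ is *conflict-free* iff $\mathbf{false}\notin Th(\Delta)$;
- $\Delta$ *attacks* $\delta$ iff $\neg\delta\in Th(\Delta)$;
- $\Delta$ *rejects* $\delta$ iff $\Delta$ is conflict-free and $\Delta\cup\{\delta\}$ is not;
- $\Delta$ *leniently rejects* $\delta$ iff it rejects $\delta$ without attacking it.

The leniently rejected assumptions form the set $Lr(\Delta)$, with parts $Lr_{FA}(\Delta)$ and $Lr_{AQ}(\Delta)$.

Vo and Foo call $\Delta$ *presumable* if it contains every assumption it derives, does not attack itself, and rejects all other assumptions. Since the logic is classical, these are exactly the maximal conflict-free sets. Derivations are finite, so every conflict-free set extends to a presumable one.

For a family $K$ and a set-valued function $g$, put
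$$\mathrm{Min}_g(K)=\{x\in K\mid \text{there is no } y\in K \text{ with } g(y)\subsetneq g(x)\},$$
and define $\mathrm{Max}_g$ dually. We call either operation a *selection step*.

**Definition 2.1** (Vo & Foo, 2005, Definitions 4.6, 5.9 and 5.10) Let $K$ be the family of presumable sets. The *plausible* sets are the members of $\mathrm{Min}_{Lr}(K)$. The *Q-plausible* sets are the members of
$$\mathrm{Max}_{\Delta_{FA}}\big(\mathrm{Max}_{\Delta_{AQ}}(\mathrm{Min}_{Lr_{FA}}(K))\big).$$

If $K$ is replaced by a subfamily, we speak of Q-plausibility *relative to* that subfamily.

## 3. Domain Descriptions

### 3.1 Syntax

Time is an interval $\mathbb T\subseteq\mathbb Z$ with at least two points. We fix a non-empty countable set of fluents and a countable set $E$ of *basic occurrences* $[s,t]\alpha$. A *world formula* is a propositional formula over $E$ and the fluent atoms $[t]f$. We identify $[t]\neg f$ with $\neg[t]f$.

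The set $\mathcal{AB}_{FA}$ contains an atom $[t]FA_l$ for each fluent literal $l$ and each $t$ with $t,t+1\in\mathbb T$. The change excluded by $\delta=[t]FA_l$ is
$$ch(\delta)=[t]l\wedge\neg[t+1]l.$$
The set $\mathcal{AB}_{AQ}$ is a countable set of further atoms, and $\mathcal{AB}=\mathcal{AB}_{FA}\cup\mathcal{AB}_{AQ}$.

**Definition 3.1** A *domain description* $D$ consists of:

1. a set $\Gamma$ of world formulas;
2. a set of *action laws* $r=(\varphi_r,q_r,\psi_r,Rel_r,Exp_r)$, where the condition $\varphi_r$ and the effect $\psi_r$ are world formulas, $q_r\in\mathcal{AB}_{AQ}\cup\{\mathbf{true}\}$, and $Rel_r,Exp_r$ are finite subsets of $\mathcal{AB}_{FA}$;
3. a set of *qualification laws* $(\chi,q)$, where $\chi$ is a world formula and $q\in\mathcal{AB}_{AQ}$.

It is an *S-domain* iff there are no qualification laws and every $q_r$ is $\mathbf{true}$. It is *finite* iff its signature and these three sets are finite.

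An action law *releases* the frame assumptions in $Rel_r$ and *explains* the changes $ch(\delta)$ for $\delta\in Exp_r$. A ground action rule of Vo and Foo,
$$\frac{\Phi,\ [s,t]\alpha,\ [s,t]AQ_l}{[t]l\wedge\neg[s]FA_{\neg l}},$$
is the law with condition $\bigwedge\Phi\wedge[s,t]\alpha$, qualification assumption $[s,t]AQ_l$ and effect $[t]l$. It releases $[s]FA_{\neg l}$ and, following their Definition 5.2, has $Exp_r=\{[t-1]FA_{\neg l}\}$. The two sets differ for actions that last more than one step.

Their qualification rules and their rules for indirect effects also fit Definition 3.1. Throughout, schemas stand for their ground instances, and dummy actions do not appear in $\Gamma$ or in the laws.

### 3.2 Semantics

A *world* $w$ is a valuation of the fluent atoms and of $E$. Its *narrative* $N(w)$ is the set of basic occurrences true in $w$. The narratives of $\Gamma$ are those of the worlds satisfying $\Gamma$, ordered by inclusion. We call $\Gamma$, and $D$, *definite* iff there is a least one.

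An *interpretation* is a tuple $I=(w,Q,F,X)$. Here $Q\subseteq\mathcal{AB}_{AQ}$ and $F\subseteq\mathcal{AB}_{FA}$ are the true assumptions. The set $X\subseteq\mathcal{AB}_{FA}$ records the dummy actions: $[t]FA_l\in X$ means that $da_{\neg l}$ occurs over $[t,t+1]$.

A law $r$ *fires* in $(w,Q)$ iff $w\models\varphi_r$ and $q_r\in Q\cup\{\mathbf{true}\}$. The caused disqualifications, the available frame assumptions and the surprises are, respectively,
$$\begin{aligned}
C(w)&=\{q\mid w\models\chi\text{ for some qualification law }(\chi,q)\},\\
Fr(w,Q)&=\{\delta\in\mathcal{AB}_{FA}\mid w\not\models ch(\delta),\text{ and }\delta\notin Rel_r\text{ for every firing }r\},\\
Su(w,Q)&=\{\delta\in\mathcal{AB}_{FA}\mid w\models ch(\delta),\text{ and }\delta\notin Exp_r\text{ for every firing }r\}.
\end{aligned}$$

**Definition 3.2** $I$ is a *model* of $D$ iff $w$ satisfies $\Gamma$ and the effect of every firing law, $Q\cap C(w)=\emptyset$, and $F\subseteq Fr(w,Q)$. A model is *coherent* iff

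1. $N(w)$ is a minimal narrative of $\Gamma$, and
2. $Su(w,Q)\subseteq X$.

**Definition 3.3** For a family $K$ of interpretations, let
$$Sel(K)=\mathrm{Max}_F\big(\mathrm{Max}_Q(\mathrm{Min}_X(K))\big).$$
The *canonical models* of $D$ are the members of $Sel(K)$, where $K$ is the family of all coherent models.

In the next observation we read the second clause of Vo and Foo's Definition 5.12 relative to the first, as in their Definition 5.10 and the proof of their Theorem 5.

**Observation 1** *Let $D$ be a ground description in Vo and Foo's syntax. If $D$ is definite, its canonical models are their CPMQMs, or their CPMMs when $D$ is an S-domain. Otherwise $D$ has no coherent model in their sense.*

*Proof.* Our models are the interpretations that satisfy $\Gamma$ and their rules read as implications. Their first coherence condition says that $N(w)$ is the least narrative, and their second is ours. With the basic occurrences fixed, minimising all occurrences amounts to minimising $X$. In an S-domain, maximising $Q$ makes all qualification assumptions true, as their S-models require. □

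Call $w$ a *scenario* iff $w\models\Gamma$, the narrative $N(w)$ is minimal, and $w\models\varphi_r\to\psi_r$ whenever $q_r=\mathbf{true}$. For a scenario $w$, put
$$Q_w=\{q\in\mathcal{AB}_{AQ}\setminus C(w)\mid w\models\varphi_r\to\psi_r\text{ for every }r\text{ with }q_r=q\},$$
$$F_w=Fr(w,Q_w),\qquad S_w=Su(w,Q_w),\qquad I_w=(w,Q_w,F_w,S_w).$$
Unfolding Definition 3.2 gives the following.

**Observation 2** *$(w,Q,F,X)$ is a coherent model iff $w$ is a scenario, $Q\subseteq Q_w$, $F\subseteq Fr(w,Q)$ and $X\supseteq Su(w,Q)$.*

Let $W_0$ be the set of scenarios, and put
$$W_1=\mathrm{Min}_{S_w}(W_0),\qquad W_2=\mathrm{Max}_{Q_w}(W_1),\qquad W_3=\mathrm{Max}_{F_w}(W_2).$$

**Lemma 1** *If $K$ is a family of coherent models that contains $I_w$ for every scenario $w$, then $Sel(K)=\{I_w\mid w\in W_3\}$.*

*Proof.* Let $(w,Q,F,X)\in K$. Enlarging $Q$ can only make more laws fire, so $X\supseteq Su(w,Q)\supseteq S_w$. This bound is attained in $K$ for every scenario. Hence the tuple survives the first step iff $w\in W_1$ and $X=S_w$. In particular, $I_w$ survives for each $w\in W_1$.

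Every survivor has $Q\subseteq Q_w$, and $I_w$ attains this bound. Hence a survivor passes the second step iff $w\in W_2$ and $Q=Q_w$.

The remaining tuples have $F\subseteq F_w$, a bound again attained by $I_w$. They pass the third step iff $w\in W_3$ and $F=F_w$. □

## 4. Representing Disjunctive Narratives by Assumptions

We use two known devices. The first is to complete a state by choosing among literals, as Turner (1997) does for the initial situation. The second is to obtain minimal models as stable sets of negative literals (Bondarenko et al., 1997).

The second device must be isolated from the rest of the framework. Otherwise a hypothesis about a fluent could justify an occurrence that $\Gamma$ does not need. We therefore take a primed copy of every fluent atom and basic occurrence, and write $\Gamma'$ for the primed copy of $\Gamma$.

**Definition 4.1** The framework $\mathfrak F(D)$ has theory $\Gamma\cup\Gamma'$ and assumptions $\mathcal{AB}\cup\mathcal H$, where
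$$\mathcal H=\{[t]l\mid t\in\mathbb T,\ l\text{ a fluent literal}\}\cup\{\neg e'\mid e\in E\}$$
is the set of *hypotheses*. Its rules, for all frame assumptions, laws and occurrences, are:

$$\frac{[t]l,\ [t]FA_l}{[t+1]l}\quad(1)\qquad\qquad\frac{\chi}{\neg q}\quad(2)\qquad\qquad\frac{\varphi_r,\ q_r}{\psi_r}\quad(3)$$

$$\frac{\varphi_r,\ q_r,\ \neg ch(\delta)}{\neg\delta}\ \ (\delta\in Rel_r)\quad(4)\qquad\frac{\varphi_r,\ q_r,\ ch(\delta)}{\neg\delta}\ \ (\delta\in Exp_r)\quad(5)\qquad\frac{\neg e'}{\neg e}\quad(6)$$

The construction treats each formula and each law separately. It takes polynomial time when $D$ is finite.

**Definition 4.2** A presumable set $\Delta$ is *resolute* iff $Lr(\Delta)\cap\mathcal H=\emptyset$.

Thus a resolute reasoner drops a hypothesis only when she has an argument against it. Write
$$\Delta(w,Q,F)=Q\cup F\cup\{[t]l\mid w\models[t]l\}\cup\{\neg e'\mid e\notin N(w)\}.$$

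**Lemma 2** *Suppose that $w\models\Gamma$ and $N(w)$ is minimal. Then $\Delta=\Delta(w,Q,F)$ is conflict-free iff $w$ is a scenario, $Q\subseteq Q_w$ and $F\subseteq Fr(w,Q)$. In that case:*

*(a) a world formula belongs to $Th(\Delta)$ iff it is true in $w$;*

*(b) $\Delta$ attacks every hypothesis outside $\Delta$;*

*(c) $\Delta$ attacks $\delta\in\mathcal{AB}_{FA}$ iff $\delta\notin Fr(w,Q)\cup Su(w,Q)$;*

*(d) $\Delta$ attacks $q\in\mathcal{AB}_{AQ}$ iff $q\in C(w)$.*

*Proof.* By minimality, $\Gamma\cup\{\neg e\mid e\notin N(w)\}$ entails every member of $N(w)$. The primed version of this fact gives (b) for occurrences, and (b) is immediate for fluent literals. By the unprimed version and rule (6), $Th(\Delta)$ contains every literal true in $w$. It therefore contains every world formula true in $w$.

Let $A=\mathcal{AB}_{FA}\setminus(Fr(w,Q)\cup Su(w,Q))$. Then $\delta\in A$ iff, for some firing law $r$, either $\delta\in Rel_r$ and $ch(\delta)$ is false, or $\delta\in Exp_r$ and $ch(\delta)$ is true. Rules (2), (4) and (5) now give $Th(\Delta)\supseteq Cn(B)$, where
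$$B=\{\text{world formulas true in }w\}\cup\Gamma'\cup\Delta\cup\{\neg\delta\mid\delta\in A\cup C(w)\}.$$

($\Rightarrow$) Let $\Delta$ be conflict-free. Then $Q\cap C(w)=\emptyset$, and by (3) the effect of each firing law holds in $w$. So $w$ is a scenario and $Q\subseteq Q_w$. By (1), $ch(\delta)$ is false for all $\delta\in F$. Since also $F\cap A=\emptyset$, we obtain $F\subseteq Fr(w,Q)$.

($\Leftarrow$) The set $B$ splits into three parts with disjoint vocabularies: world formulas, primed formulas, and literals over $\mathcal{AB}$. The first is satisfied by $w$ and the second by the primed copy of $w$. The third is satisfiable because $Q\cap C(w)=F\cap A=\emptyset$.

Hence $B$ is satisfiable, and a formula in one vocabulary follows from $B$ iff it follows from the corresponding part. In particular:

- a world formula follows iff it is true in $w$;
- $\neg e'$ follows iff $e\notin N(w)$;
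- $\delta\in\mathcal{AB}$ follows iff $\delta\in Q\cup F$, and $\neg\delta$ follows iff $\delta\in A\cup C(w)$.

Consequently $Cn(B)$ is closed under (1), since $F\subseteq Fr(w,Q)$. It is closed under (3), since $w$ is a scenario and $Q\subseteq Q_w$. It is closed under the other rules by the choice of $B$. So $Th(\Delta)=Cn(B)$, which gives conflict-freeness, (a), (c) and (d). □

**Lemma 3** *Every resolute set has the form $\Delta=\Delta(w,Q,Fr(w,Q))$ for a unique scenario $w$ and a unique $Q\subseteq Q_w$, and then $Lr_{FA}(\Delta)=Su(w,Q)$. Conversely, $\Delta(w,Q_w,F_w)$ is resolute for every scenario $w$.*

*Proof.* Let $\Delta$ be resolute. Put $N=\{e\mid\neg e'\notin\Delta\}$ and $B'=\Gamma'\cup\{\neg e'\mid e\notin N\}$.

No conclusion of (1)–(6) contains a primed atom. So the consistent set $Th(\Delta)$ is the classical closure of $B'$ together with formulas that have no primed atoms. It follows that every primed formula in $Th(\Delta)$ is a consequence of $B'$.

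By resoluteness, $e'\in Th(\Delta)$ for each $e\in N$. Thus $B'$ is satisfiable and entails $e'$ for each $e\in N$. Removing the primes shows that $N$ is a minimal narrative of $\Gamma$. By (6), $Th(\Delta)$ contains $\neg e$ for $e\notin N$, and hence contains $e$ for $e\in N$.

If $[t]f\notin\Delta$, then $\Delta$ attacks it, and so derives and contains $\neg[t]f$. Therefore $\Delta$ determines a unique world $w$, with narrative $N$, and $w\models\Gamma$ by consistency. We have $\Delta=\Delta(w,Q,F)$ with $Q=\Delta_{AQ}$ and $F=\Delta_{FA}$.

By Lemma 2 and the maximality of $\Delta$, the world $w$ is a scenario, $Q\subseteq Q_w$, and $F=Fr(w,Q)$. Every other frame assumption is rejected, so Lemma 2(c) gives $Lr_{FA}(\Delta)=Su(w,Q)$.

Conversely, by Lemma 2 the set $\Delta(w,Q_w,F_w)$ is conflict-free and attacks every hypothesis outside it. By the same lemma, adding any further member of $\mathcal{AB}$ destroys conflict-freeness. The set is therefore resolute. □

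## 5. Reasoning about Action: The Correspondence

For an interpretation $I=(w,Q,F,X)$, let $\Delta^I=\Delta(w,Q,F)$.

### 5.1 The Frame and the Qualification Problems

**Theorem 1** *Let $D$ be any domain description. The map $I\mapsto\Delta^I$ is a bijection from the canonical models of $D$ onto the assumption sets of $\mathfrak F(D)$ that are Q-plausible relative to the resolute sets. For each canonical model $I=(w,Q,F,X)$:*

1. *the world formulas in $Th(\Delta^I)$ are exactly those true in $w$;*
2. *$Lr_{FA}(\Delta^I)=X$;*
3. *$Lr_{AQ}(\Delta^I)=\mathcal{AB}_{AQ}\setminus(Q\cup C(w))$.*

The leniently rejected frame assumptions thus correspond exactly to the dummy actions. The leniently rejected qualification assumptions are exactly those that fail without a cause. After their Example 5, Vo and Foo suggest a further selection that minimises $Lr_{AQ}$. Item 3 gives its model-theoretic counterpart.

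**Example 1** (*continued*) A conflict-free set containing all of $\mathcal{AB}$ can contain neither $[0]loaded$ nor $\neg[0]loaded$, so it is not resolute. The only selected set describes the intended model, in which the gun was loaded from the start.

**Example 2** (*continued*) There are two canonical models, one for each minimal narrative, and $\neg[1]alive$ holds in both. If we add the observation $[1]alive$, there are again two. In each of them, the qualification assumption of the performed action is leniently rejected.

Theorem 1 restricts the candidates to resolute sets. This restriction can be enforced by the framework itself, so that the semantics need not be altered.

**Theorem 2** *For every domain description $D$ there are a framework $\mathfrak F^+(D)$ extending $\mathfrak F(D)$ and a set $Z$ of new assumptions such that the Q-plausible sets of $\mathfrak F^+(D)$, in the sense of Definition 2.1, are exactly the sets*
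$$\Delta^I\cup Z,\qquad I\text{ a canonical model of }D.$$
*Each such set derives exactly the world formulas true in $I$. If $D$ is finite and has a coherent model, $\mathfrak F^+(D)$ can be constructed in polynomial time.*

This is equation $(*)$ for all descriptions, with one model for each Q-plausible set. By Observation 1, the models on the left are the original ones whenever the original theory has a coherent model.

REMARK: Definition 3.3 compares models across narratives, so a narrative that explains the observations is preferred to one that does not. One may instead let some of the steps compare only candidates with the same narrative. Lemma 1 and Theorem 1 then hold with the same proofs, provided both sides are restricted alike, because $I_w$ has the same world as the tuples it bounds. Restricting the first step minimises basic and dummy occurrences together. Restricting all three treats each minimal narrative as a separate case.

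### 5.2 Existence of Canonical Models

A finite description with a coherent model clearly has a canonical one. The next definition allows an infinite time line.

**Definition 5.1** $D$ is *finitary* iff

1. $\Gamma$ and the set of fluents are finite;
2. the condition of each action law has a basic occurrence, its *trigger*, as a conjunct, and each occurrence triggers finitely many laws; and
3. each $q\in\mathcal{AB}_{AQ}$ appears in finitely many qualification laws.

**Theorem 3** *A finitary description with a coherent model has a finite, non-zero number of canonical models. It has a coherent model whenever $\Gamma$ is satisfiable and no $q_r$ is $\mathbf{true}$.*

Example 3 below shows that existence can fail without a finiteness condition.

## 6. How Many Selection Steps Are Needed?

The four optimisations in Definitions 3.2 and 3.3 are linked. For instance, every surprise falsifies a frame assumption. We show that they can nevertheless be controlled independently.

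Let $V$ be a non-empty countable set of variables, $\Theta$ a theory over $V$, and $P_1,\dots,P_4$ sets of formulas over $V$. For a valuation $m$, put $P_i(m)=\{p\in P_i\mid m\models p\}$. Let $M_0$ be the set of models of $\Theta$, and let $M_i=\mathrm{Min}_{P_i(m)}(M_{i-1})$.

**Lemma 4** *There is a description with $\mathbb T=\{0,1\}$, and with laws of Vo and Foo's form, such that restricting the state at time 0 to $V$ is a bijection from the canonical models onto $M_4$. It is definite if $P_1=\emptyset$ and $\Theta$ is satisfiable. It can be taken to be an S-domain if $P_3=\emptyset$. For finite data it is computable in polynomial time.*

*Proof.* The fluents are the members of $V$ and new fluents $c_p$ $(p\in P_2)$, $d_p$ $(p\in P_3)$ and $g_p$ $(p\in P_4)$. The occurrences are $a=[0,1]\alpha$ and $e_p=[0,1]\beta_p$ $(p\in P_1)$. Write $[0]p$ for $p$ evaluated at time 0.

The theory $\Gamma$ contains $a$, the formulas $[0]\theta$ for $\theta\in\Theta$, the formulas $[0]x\leftrightarrow[1]x$ for $x\in V$, and
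$$\begin{array}{ll}
e_p\leftrightarrow[0]p&(p\in P_1),\\
\neg[0]c_p\wedge[1]c_p&(p\in P_2),\\
\neg[0]d_p\wedge\neg[1]d_p&(p\in P_3),\\
\neg[0]g_p\wedge([1]g_p\leftrightarrow[0]p)&(p\in P_4).
\end{array}$$
The laws, for $p$ in $P_2$, $P_3$ and $P_4$ respectively, are
$$\frac{\neg[0]p,\ a,\ [0,1]AQ_{c_p}}{[1]c_p\wedge\neg[0]FA_{\neg c_p}},\qquad\frac{[0]p}{\neg[0,1]AQ_{d_p}},\qquad\frac{[0]p,\ a,\ [0,1]AQ_{g_p}}{[1]g_p\wedge\neg[0]FA_{\neg g_p}}.$$

Each $m\in M_0$ extends to exactly one world $w\models\Gamma$, and all such worlds arise in this way. This world satisfies $\varphi_r\to\psi_r$ for every action law $r$. Its narrative is $\{a\}\cup\{e_p\mid p\in P_1(m)\}$. So the scenarios correspond to $M_1$, and for a scenario we have
$$\begin{aligned}
S_w&=\{[0]FA_{\neg c_p}\mid p\in P_2(m)\},\\
\mathcal{AB}_{AQ}\setminus Q_w&=\{[0,1]AQ_{d_p}\mid p\in P_3(m)\},\\
\mathcal{AB}_{FA}\setminus F_w&=\{[0]FA_{\neg c_p}\mid p\in P_2\}\cup\{[0]FA_{\neg g_p}\mid p\in P_4(m)\}.
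\end{aligned}\tag{7}$$
The first set in the last line does not depend on $m$. Hence $W_i$ corresponds to $M_{i+1}$, and Lemma 1 applies.

If $P_1=\emptyset$, the only possible narrative is $\{a\}$. If $P_3=\emptyset$, we may delete all qualification assumptions without affecting $S_w$ or $F_w$. □

**Example 3** Let $\Theta=\{x_i\vee x_j\mid i,j\in\mathbb N,\ i\ne j\}$ and $P_1=P_3=\emptyset$. Let $P_2=\{x_n\mid n\in\mathbb N\}$ and $P_4=\{\neg(x_0\wedge\dots\wedge x_n)\mid n\in\mathbb N\}$. Then $M_2$ consists of the valuations with exactly one false variable $x_k$. The set $P_4(m)$ strictly decreases as $k$ grows, so $M_4=\emptyset$. We obtain a definite S-domain that has coherent models but no canonical model. □

For $Y\subseteq V$, let $Lit(Y)$ be the set of literals over $Y$. Minimising all of them holds $Y$ fixed, a device due to de Kleer and Konolige (1989). A *$Y$-fibre* of a set $M$ of valuations is a non-empty set consisting of all members of $M$ with a given restriction to $Y$.

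**Lemma 5** *Selection from $M$ by $P=Lit(Y)\cup\{\gamma\}$ leaves every $Y$-fibre non-empty and makes $\gamma$ constant on it. The constant value is true iff $\gamma$ held throughout the fibre. With $\neg\gamma$ in place of $\gamma$ in $P$, the same holds, except that $\gamma$ becomes true iff it held somewhere in the fibre.*

*Proof.* Valuations in different fibres satisfy incomparable sets of literals over $Y$. Within a fibre, selection keeps the valuations that falsify the added formula if there are any, and otherwise keeps them all. □

**Theorem 4** *Given a finite description, listed explicitly, and a world formula, deciding whether some canonical model satisfies the formula is complete for the following classes.*

| | S-domains | Qualifications allowed |
|---|---|---|
| $\Gamma$ promised to be definite | $\Sigma^p_3$ | $\Sigma^p_4$ |
| $\Gamma$ arbitrary | $\Sigma^p_4$ | $\Sigma^p_5$ |

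*Hardness holds with two time points and laws of Vo and Foo's form.*

Truth in all canonical models is complete for the complementary classes. Unless the polynomial hierarchy collapses, none of these problems reduces in polynomial time to propositional default logic, prioritised circumscription or disjunctive answer set programming.

For infinite descriptions there is a separation that needs no complexity-theoretic hypothesis. We regard interpretations and assumption sets as points of countable products of $\{0,1\}$, and write $\boldsymbol\Sigma^1_n$ and $\boldsymbol\Pi^1_n$ for the projective classes. For related complexity questions about infinite abstract frameworks, see Andrews and San Mauro (2025).

**Theorem 5** *There is a countably infinite description $D$, with two time points, whose set of canonical models is not $\boldsymbol\Sigma^1_3$. Consequently, this set is not of the form $\bigcup_{\Delta\in K}Mod_\Delta$ for any countable framework, any Borel relation "$I\in Mod_\Delta$", and any family $K$ obtained from a Borel family by at most two selection steps along Borel functions.*

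Since derivations are finite, the notions of attack, rejection and presumability are Borel in every framework. So plausibility, which makes one selection, cannot replace Q-plausibility in Theorem 2. Nor can any two of the three steps of Q-plausibility.

Finally, the defect exposed by Example 1 is not merely a matter of choosing better rules.

**Theorem 6** *Unless $\Sigma^p_2=\Pi^p_2$, no polynomial-time map sends each finite definite S-domain to a finite framework with the same assumption base $\mathcal{AB}$ whose plausible sets are exactly the sets $Q\cup F$ of the canonical models.*

## 7. Discussion and Future Work

Q-plausibility characterises the canonical models of every ground description once the assumption base is enlarged. This supplies the treatment of disjunctive occurrences that Vo and Foo asked for, including complex occurrence formulas in the conditions of laws. It also restores their correctness theorem for incompletely known states. By Theorem 5, the number of selections in their semantics is the least that works in general.

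Several matters lie outside these results. We have not treated theories with free time variables. Indirect effects are covered as action laws under Definition 3.3, but we make no claim about the separate AD-plausibility semantics of Vo and Foo's Theorem 7.

Theorem 3 excludes laws without a trigger. It remains to determine when finitely many such schemas have a canonical model on an infinite time line. Finally, Theorem 4 makes it worthwhile to look for restrictions on $\Gamma$ and on the laws under which the three selections can be merged.

## Appendix A

**Proof of Theorem 1.** Let $K$ consist of the tuples $(w,Q,Fr(w,Q),Su(w,Q))$ such that $\Delta(w,Q,Fr(w,Q))$ is resolute. By Lemma 3 and Observation 2, $K$ is a family of coherent models that contains every $I_w$.

By Lemma 3, the map $I\mapsto\Delta^I$ is a bijection from $K$ onto the resolute sets. It carries $X$, $Q$ and $F$ to $Lr_{FA}(\Delta^I)$, $\Delta^I_{AQ}$ and $\Delta^I_{FA}$. It therefore carries $Sel(K)$ onto the sets that are Q-plausible relative to the resolute sets.

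Apply Lemma 1 to $K$ and to the family of all coherent models. Both selections equal $\{I_w\mid w\in W_3\}$, so $Sel(K)$ is the set of canonical models.

Item 1 is Lemma 2(a), and item 2 was shown above. Item 3 follows from Lemma 2(d), since every assumption outside $\Delta^I$ is rejected. □

**Proof of Theorem 2.** We add decoy sets that eliminate the non-resolute sets in the first step and are themselves eliminated in the second.

Add the following new atoms to $\mathfrak F(D)$ as assumptions:

- frame assumptions $\pi_*$ and $\pi_h$ $(h\in\mathcal H)$, called *probes*;
- qualification assumptions $k_n$ $(n\in\mathbb N)$;
- *switches* $z$ and $b_{h,n}$ $(h\in\mathcal H,\ n\in\mathbb N)$, of neither kind.

Add the rules
$$\frac{\pi}{\mathbf{false}}\ \ (\pi\text{ a probe}),\qquad\frac{z,\ h}{\neg\pi_h},\qquad\frac{z,\ \neg h}{\neg\pi_h},\qquad\frac{b_{h,n}}{\neg\delta}.$$
In the last rule, $\delta$ ranges over $\mathcal{AB}$, the switches other than $b_{h,n}$, the probes other than $\pi_h$, and the $k_j$ with $j\ge n$. Put $Z=\{z\}\cup\{k_n\mid n\in\mathbb N\}$.

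If $\emptyset$ is not conflict-free in $\mathfrak F(D)$, then neither framework has a presumable set, and Theorem 1 gives the claim. Assume from now on that it is conflict-free.

(i) *The presumable sets.* A conflict-free set contains no probe and at most one switch. Suppose it contains no $b_{h,n}$. Then the new rules yield only negated probes, even after $Z$ is added. These affect neither consistency nor the consequences in the old language. So every presumable set contains exactly one switch.

The presumable sets containing $z$ are exactly the sets $\Delta\cup Z$ with $\Delta$ presumable in $\mathfrak F(D)$. Call them *regular*. A hypothesis $h$ belongs to $Lr(\Delta)$ iff $\Delta$ derives neither $h$ nor $\neg h$. Hence
$$Lr_{FA}(\Delta\cup Z)=Lr_{FA}(\Delta)\cup\{\pi_*\}\cup\{\pi_h\mid h\in Lr(\Delta)\cap\mathcal H\},\tag{8}$$
where the right side is computed in $\mathfrak F(D)$.

Call a presumable set containing $b_{h,n}$ an *$(h,n)$-decoy*. Such a set exists for all $h$ and $n$, because $\{b_{h,n}\}$ is conflict-free. Indeed, members of $\mathcal{AB}$ do not occur in the theory, occur only negated in conclusions, and occur only unnegated in premises. Adding their negations thus causes no conflict and enables no rule.

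An $(h,n)$-decoy attacks every frame assumption except $\pi_h$. It rejects $\pi_h$ without attacking it, since each rule concluding $\neg\pi_h$ needs a different switch. Its set $Lr_{FA}$ is therefore $\{\pi_h\}$. By maximality, its qualification part is $\{k_j\mid j<n\}$.

(ii) *The first step.* No presumable set has empty $Lr_{FA}$, so all decoys survive. If $\Delta$ leniently rejects a hypothesis $h$, then by (8) an $(h,0)$-decoy eliminates $\Delta\cup Z$.

If $\Delta$ is resolute, the set in (8) contains no $\pi_h$. So $\Delta\cup Z$ can be eliminated only by a regular set that also comes from a resolute set. The surviving regular sets are thus the sets $\Delta\cup Z$ for which $Lr_{FA}(\Delta)$ is minimal among the resolute sets.

(iii) *The other steps.* In the second step, each $(h,n)$-decoy is eliminated by an $(h,n+1)$-decoy. No decoy eliminates a regular set, since regular sets contain every $k_j$. Among regular sets, the last two steps make the same comparisons as in $\mathfrak F(D)$. Theorem 1 now gives the stated Q-plausible sets and their consequences.

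(iv) *The finite case.* Keep only $k_0$ and the switches $z$ and $b_{h,0}$, and let $Z=\{z,k_0\}$. The construction is then polynomial, and (i) and (ii) are unchanged.

If $D$ has a coherent model, it has a scenario and hence a resolute set. By finiteness, some regular set survives the first step. This set contains $k_0$, whereas every decoy has an empty qualification part. So the second step again removes all decoys. □

**Proof of Theorem 3.** A minimal narrative contains only occurrences mentioned in $\Gamma$. Let $R_0$ be the finite set of laws triggered by these occurrences. In a scenario, every other action law has a false condition.

Choose a non-empty finite interval $J\subseteq\mathbb T$ that contains:

- the times of all fluent atoms in $\Gamma$ and in the conditions and effects of $R_0$;
- the times of all fluent atoms in the qualification laws for $q_r$, where $r\in R_0$;
- $t$ and $t+1$ for every $[t]FA_l\in Exp_r$, where $r\in R_0$.

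For a scenario $w$, let $\hat w$ have the same narrative and the same states on $J$. Let it repeat the first state of $J$ before $J$, and the last state after $J$.

Then $\hat w$ is a scenario. For $r\in R_0$ we have $q_r\in Q_w$ iff $q_r\in Q_{\hat w}$, so the same laws fire in $(w,Q_w)$ and in $(\hat w,Q_{\hat w})$. No firing law explains a change that is not wholly inside $J$. Hence $S_{\hat w}\subseteq S_w$, and the inclusion is strict unless $w=\hat w$.

It follows that $W_1$ consists of the scenarios with minimal $S_w$ among those satisfying $w=\hat w$. There are finitely many scenarios of this kind, and there is at least one if $D$ has a coherent model. So $W_1$, $W_2$ and $W_3$ are finite and non-empty, and Lemma 1 applies.

Finally, a finite satisfiable $\Gamma$ has a world with a minimal narrative. If no $q_r$ is $\mathbf{true}$, this world $w$ is a scenario and $I_w$ is coherent. □

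**Proof of Theorem 4.** There are four optimisations: of the narrative, of $S_w$, of $Q_w$ and of $F_w$. Call the second and fourth *active* in all cases. Call the first active when $\Gamma$ is arbitrary, and the third when qualifications are allowed. Let $k\in\{2,3,4\}$ be the number of active optimisations. We prove $\Sigma^p_{k+1}$-completeness.

*Membership.* The sets $S_w$, $Q_w$ and $F_w$ are computable from $w$ in polynomial time. For an S-domain, $Q_w$ is constant and its step does nothing.

For arbitrary $\Gamma$, being a scenario is a $\Pi^p_1$ property. For definite $\Gamma$, the least narrative is found with $|E|$ calls to an NP oracle, and given this narrative the property is decidable in polynomial time.

If membership in $K$ is in $\Pi^p_j$, then membership in the result of a selection step is in $\Pi^p_{j+1}$. Indeed, it says that $w\in K$ and that every world is either outside $K$ or no better than $w$. So membership in $W_3$ is in $\Pi^p_k$, given the least narrative in the definite case. By Lemma 1, guessing $w$ gives a $\Sigma^p_{k+1}$ procedure.

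*Hardness.* Deciding the truth of a formula $\exists Y_0\,\mathsf Q_1Y_1\cdots\mathsf Q_kY_k\,\gamma$ with alternating quantifier blocks is $\Sigma^p_{k+1}$-complete (Stockmeyer, 1976; Wrathall, 1976).

Apply Lemma 4 with $V=Y_0\cup\dots\cup Y_k$ and $\Theta=\emptyset$. Take the empty set of formulas for each inactive optimisation. For the $i$th active one, take $Lit(Y_0\cup\dots\cup Y_{k-i})$, together with $\gamma$ if $\mathsf Q_{k-i+1}=\forall$ and with $\neg\gamma$ otherwise.

By Lemma 5 and induction, after $i$ active steps every assignment to $Y_0\cup\dots\cup Y_{k-i}$ has a surviving extension. On all its surviving extensions, $\gamma$ has the truth value of $\mathsf Q_{k-i+1}Y_{k-i+1}\cdots\mathsf Q_kY_k\,\gamma$ under that assignment. Taking $i=k$, some canonical model satisfies $[0]\gamma$ iff the quantified formula is true. □

**Proof of Theorem 5.** We use three standard facts (Kechris, 1995, Sections 14 and 37).

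- There is a set $B\subseteq2^{\mathbb N}$ that is $\boldsymbol\Sigma^1_3$ but not $\boldsymbol\Pi^1_3$.
- Every such set has the form $\{y_0\mid\exists y_1\forall y_2\exists y_3\ (y_0,y_1,y_2,y_3)\in G\}$, where $G=\bigcap_nU_n$ and each $U_n\subseteq(2^{\mathbb N})^4$ is open.
- Each class $\boldsymbol\Sigma^1_n$, $n\ge1$, contains the Borel sets and is closed under projections, finite unions and finite intersections.

Fix $B$ and $G$ as above. Represent $y_i$ by a countably infinite set $Y_i$ of variables. Being open, $U_n$ is the set of valuations that satisfy at least one member of some set $\Phi_n$ of formulas.

Add variables $v$ and $u_n$ $(n\in\mathbb N)$, and let
$$\Theta=\{\varphi\to u_n\mid n\in\mathbb N,\ \varphi\in\Phi_n\}\cup\{v\to u_n\mid n\in\mathbb N\},$$
$$\begin{aligned}
P_1&=Lit(Y_0\cup Y_1\cup Y_2\cup Y_3)\cup\{u_n\mid n\in\mathbb N\},&\quad P_2&=Lit(Y_0\cup Y_1\cup Y_2)\cup\{\neg v\},\\
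P_3&=Lit(Y_0\cup Y_1)\cup\{v\},&P_4&=Lit(Y_0)\cup\{\neg v\}.
\end{aligned}$$

Every $y=(y_0,y_1,y_2,y_3)$ has an extension in $M_1$. In each such extension, $u_n$ is true iff $y\in U_n$. So $y$ has an extension in $M_1$ satisfying $v$ iff $y\in G$.

Now apply Lemma 5 three times. The steps compute $\exists y_3$, $\forall y_2$ and $\exists y_1$ in turn. Thus every $y_0$ has an extension in $M_4$, and in each such extension $v$ holds iff $y_0\in B$.

Let $D$ be given by Lemma 4. The complement of $B$ is a projection of the set of canonical models that satisfy $\neg[0]v$. If the canonical models formed a $\boldsymbol\Sigma^1_3$ set, then $B$ would be $\boldsymbol\Pi^1_3$, a contradiction.

For the second assertion, a selection step from $K$ produces
$$\{x\in K\mid\forall y\,(y\notin K\text{ or }y\text{ is not better than }x)\}.$$
With a Borel comparison, this set is $\boldsymbol\Pi^1_1$ when $K$ is Borel, and $\boldsymbol\Pi^1_2$ when $K$ is $\boldsymbol\Pi^1_1$. After at most two steps the family is therefore $\boldsymbol\Pi^1_2$. The union of the sets $Mod_\Delta$ over this family is then $\boldsymbol\Sigma^1_3$, so it differs from the set of canonical models. □

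**Proof of Theorem 6.** In a finite framework, derivability is decidable in polynomial time with an NP oracle, by applying rules until no new rule applies. Presumability and $Lr$ can be computed in the same way. Checking that a given set is plausible is therefore in $\Pi^p_2$.

Given $\exists Y_1\forall Y_2\,\gamma$, apply Lemma 4 with
$$\Theta=P_1=P_3=\emptyset,\qquad P_2=Lit(Y_1)\cup\{\gamma\},\qquad P_4=\{\neg\gamma\}.$$
This yields a finite definite S-domain, in which we take $\mathcal{AB}_{AQ}=\emptyset$.

By Lemma 5, $M_4$ is non-empty, and in each of its members $\gamma$ has the truth value of the quantified formula. By (7), the set
$$F_0=\mathcal{AB}_{FA}\setminus\{[0]FA_{\neg c_p}\mid p\in P_2\}$$
is the assumption set of a canonical model iff the quantified formula is true.

A map of the stated kind would reduce this $\Sigma^p_2$-complete problem to checking that $F_0$ is plausible. That would give $\Sigma^p_2=\Pi^p_2$. □
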